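# A Short Proof that SimIE Simulates the Ideal Editor

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong model editing updates a language model one fact at a time, and aims to match an editor that sees all the facts at once. For the SimIE framework, Guo et al. (2025) bound the relative distance to this ideal editor from both sides. Their proof derives a closed form for each editor and compares the two through a block singular value decomposition. This paper proves the same bounds in a few lines, without computing either editor. The error times the accumulated key matrix stays constant during editing, as in classical recursive least squares. From that identity, the triangle inequality gives the lower bound and the Cauchy–Schwarz inequality gives the upper bound. The proof uses no pseudoinverse and no matrix factorization, and it remains valid for dependent keys. We also recover the companion residual and stability bounds, the latter with an explicit second-order term that cannot simply be dropped.

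## 1. Introduction

**Model editing** corrects a fact stored in a language model by changing a few weight matrices (Meng et al., 2022). In **lifelong model editing** the corrections arrive in a stream, so each one may damage those made before. Guo et al. (2025) address this with SimIE, which adjusts the updates proposed by a standard editing algorithm. Their benchmark is the **ideal editor**, the smallest weight change that performs every edit exactly. Their main result, Theorem 3.6, places the relative error of SimIE between $\lambda/(\sigma_{\max}^2+\lambda)$ and $\lambda/(\sigma_{\min}^2+\lambda)$. Here $\lambda$ is a hyperparameter, and $\sigma_{\min},\sigma_{\max}$ are the extreme singular values of the key matrix.

The published proof has three parts: 1) the ideal editor is written in terms of the Moore–Penrose inverse; 2) the SimIE iterates are identified with a regularized version of that formula; 3) both formulas are expanded in singular vectors and subtracted block by block. Yet the conclusion mentions only two norms and two singular values. This suggests a question:

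*Can the distance between the two editors be bounded without computing either of them?*

It can. The error satisfies one linear equation, known from recursive least squares (RLS; Goodwin & Sin, 1984; Goel et al., 2020), and both bounds can be read from that equation without solving it. The contributions are as follows:

1. We give a self-contained proof of Theorem 3.6 of Guo et al., with the same hypotheses and constants, starting from the update rule itself (Section 3).
2. We give short proofs of their three results on violated assumptions. Their two stability bounds are first-order statements, and we supply the remainder (Section 4).

Appendix A.1 credits the ingredients, each of which is classical.

## 2. Preliminaries

**Editing a linear layer.** Let $W_0\in\mathbb R^{d_2\times d_1}$ be the initial weight and $W_t$ the weight after $t$ edits, for $t\le T$. The $t$-th example enters the layer as a key $k_t\in\mathbb R^{d_1}$. For this example, a fixed editing algorithm proposes the update $\Delta W_t^0$ when run on the initial model, and $\Delta W_t$ when run on the current model. Put
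$$b_t:=\Delta W_t^0k_t,\qquad K:=[k_1\mid\cdots\mid k_T],\qquad B:=[b_1\mid\cdots\mid b_T].$$

**The SimIE update.** Fix $\lambda>0$ and set $P_0=\lambda I$. SimIE computes
$$P_t=P_{t-1}+k_tk_t^\top,\qquad W_t=W_{t-1}+\Delta W_tk_tk_t^\top P_t^{-1}.\tag{1}$$
Each $P_t$ is positive definite, and $P_T=\lambda I+KK^\top$. The output is the shift $S_T^\lambda:=W_T-W_0$.

**Norms and singular values.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. The *key span* is the column space of $K\ne0$. The largest and the smallest nonzero singular values of $K$ are
$$\sigma_{\max}=\|K\|_2=\|K^\top\|_2,\qquad \sigma_{\min}=\min\{\|Kz\|:\|z\|=1,\ z\perp\ker K\}.$$
We use them in the form
$$\|XKK^\top\|\le\sigma_{\max}^2\|X\|\quad\text{for every }X,\tag{2}$$
$$\|XK\|\ge\sigma_{\min}\|X\|\quad\text{if the rows of }X\text{ lie in the key span}.\tag{3}$$
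Both are checked row by row, and (2) is immediate. For (3), write a row as $x=Kz$ with $z\perp\ker K$. Then $\|x\|^2=\langle K^\top x,z\rangle\le\|K^\top x\|\,\|x\|/\sigma_{\min}$.

## 3. Approximating the Ideal Editor

Section 3.1 recalls the ideal editor and the two assumptions of Guo et al. Section 3.2 states and proves the theorem. Section 3.3 compares the proof with earlier arguments.

### 3.1. The ideal editor

**Definition 3.1** (Ideal editor). The ideal editor $S^0$ is the solution of $SK=B$ with the least Frobenius norm.

**Assumption 3.2** (Over-parameterization). $T\le d_1$ and $\operatorname{rank}K=T$.

A linear map can take any prescribed values on independent vectors. The solutions of $SK=B$ therefore form a nonempty affine space, and $S^0$ is its unique point nearest the origin.

**Assumption 3.3** (Key-value invariance). The key of an example, and the value that the editing algorithm assigns to it, do not depend on the state of the model.

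Comparing the current state with the initial one gives $(W_{t-1}+\Delta W_t)k_t=(W_0+\Delta W_t^0)k_t$, that is,
$$(W_{t-1}+\Delta W_t-W_0)k_t=b_t.\tag{4}$$

### 3.2. The approximation bound

**Theorem 3.4** (Guo et al., 2025, Theorem 3.6). *Suppose that Assumptions 3.2 and 3.3 hold, and that $S^0\neq0$ so that the relative error is defined. Then, for every $\lambda>0$,*
$$\frac{\lambda}{\sigma_{\max}^2+\lambda}\le\frac{\|S_T^\lambda-S^0\|}{\|S^0\|}\le\frac{\lambda}{\sigma_{\min}^2+\lambda}.$$

*Proof.* Let $E_t:=W_0+S^0-W_t$, so that $E_0=S^0$ and $E:=E_T=S^0-S_T^\lambda$. Since $b_t=S^0k_t$, Equation (4) says that $\Delta W_tk_t=E_{t-1}k_t$. Hence, by (1),
$$E_tP_t=E_{t-1}P_t-E_{t-1}k_tk_t^\top=E_{t-1}P_{t-1}.$$
Thus $E_0P_0=E_TP_T$, which reads
$$\lambda S^0=\lambda E+EKK^\top.\tag{5}$$
The triangle inequality and (2) give the lower bound:
$$\lambda\|S^0\|\le(\lambda+\sigma_{\max}^2)\|E\|.\tag{6}$$
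The rows of $S^0$ lie in the key span, since otherwise projecting them onto it would give a solution of $SK=B$ with smaller norm. By (5), so do the rows of $E$. Pair (5) with $E$, and apply Cauchy–Schwarz and (3):
$$\lambda\|S^0\|\,\|E\|\ \ge\ \lambda\|E\|^2+\|EK\|^2\ \ge\ (\lambda+\sigma_{\min}^2)\|E\|^2.\tag{7}$$
Dividing by $\|E\|$, which is positive by (6), gives the upper bound. $\square$

The proof shows what each hypothesis contributes. Key-value invariance makes $E_tP_t$ constant. Minimality of $S^0$ keeps the error inside the key span, and is needed only for the upper bound. Over-parameterization serves only to make $S^0$ exist.

*Remark 3.5.* The proof applies word for word to dependent keys whenever $SK=B$ is solvable, with $\sigma_{\min}$ as in Section 2. It also applies to multi-token examples, where $k_t$ and $b_t$ have several columns. If $S^0=0$, then $EP_T=0$ and SimIE is exact.

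### 3.3. Comparison with earlier arguments

The only earlier proof of Theorem 3.4 that we know is the original one. The table lists what replaces each of its parts.

| Task | Guo et al. (2025) | This paper |
|---|---|---|
| Use minimality of $S^0$ | General solution of $SK=B$, Moore–Penrose identities and a trace computation (their Appendix B.1) | Project the rows |
| Follow the recursion | Induction on a closed form for the iterates (their Appendix B.2) | $E_tP_t$ is constant |
| Bound the error | SVD expansion of both editors, block inverses and a weighted sum over singular directions (their Appendix B.3) | Inequalities (6) and (7) |

A second benchmark is the proof that one could assemble from the RLS literature. It starts from the known formula $E=\lambda S^0P_T^{-1}$, which is (5) solved for $E$. Taking operator norms, as in Goel et al. (2020, Equation (47)), is not enough: when $T<d_1$ we have $\|\lambda P_T^{-1}\|_2=1$, so the upper bound is trivial. The usual remedy is the filter-factor expansion (Hansen, 1998). One diagonalizes $P_T$, shows that $S^0$ vanishes on the eigenspace of $\lambda$, and bounds the weighted sum over the other eigenspaces. Our proof shares the identity and the use of minimality with that route, and removes the inversion, the diagonalization and the sum.

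## 4. Beyond the Two Assumptions

Section 4.1 drops Assumption 3.2, and Section 4.2 drops Assumption 3.3 or both. Nothing in this section is needed for Theorem 3.4. The proofs are in Appendix B.

### 4.1. Optimality with dependent keys

When $SK=B$ may have no solution, put $R_{\min}:=\min_S\|SK-B\|^2$ and let $S^0$ be the minimizer of least norm.

**Theorem 4.1.** *Suppose that Assumption 3.3 holds and $K\ne0$. The bounds of Theorem 3.4 hold for this $S^0$ whenever it is nonzero. Moreover,*
$$\frac{\lambda^2(\|B\|^2-R_{\min})}{(\sigma_{\max}^2+\lambda)^2}\ \le\ \|S_T^\lambda K-B\|^2-R_{\min}\ \le\ \frac{\lambda^2(\|B\|^2-R_{\min})}{(\sigma_{\min}^2+\lambda)^2}.$$

The right inequality is the upper bound in Theorem 4.1 of Guo et al. The left one improves their lower bound of zero on the excess residual.

### 4.2. Stability with perturbed keys and values

Without Assumption 3.3, the keys and values met during editing may differ from the intended ones. Say that a run of (1) *realizes* $(K,B)$ if its keys are the columns of $K$ and (4) holds with $b_t$ the columns of $B$. Every run realizes some pair.

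Put $J_\lambda:=K^\top(KK^\top+\lambda I)^{-1}$. Lemma B.1 shows that the output is $S=BJ_\lambda$, so its relative condition number with respect to $B$ is $\operatorname{cond}(S,B)=\|J_\lambda\|_2\|B\|/\|S\|$.

**Theorem 4.2.** *Let $S\neq0$ and $\widetilde S$ be the outputs of runs that realize $(K,B)$ and $(K+\delta K,B+\delta B)$, and let $R:=SK-B$. Then*
$$\frac{\|\widetilde S-S\|}{\|S\|}\le\operatorname{cond}(S,B)\frac{\|\delta B\|}{\|B\|}+\|J_\lambda\|_2\|\delta K\|+\frac{\|R\|}{\lambda\|S\|}\|\delta K\|+\rho,$$
*where*
$$\rho:=\frac{\|\delta K\|}{\lambda}\left(\frac{\|\delta B\|}{\|S\|}+\|\delta K\|\right).$$
*Under Assumption 3.2, we also have $\|R\|/(\lambda\|S\|)\le1/\sigma_{\min}$.*

The first-order coefficients are at most those in Theorems 4.2 and 4.3 of Guo et al. Indeed, with $K^\dagger$ the Moore–Penrose inverse,
$$\|J_\lambda\|_2\le\|J_\lambda\|\le\|K^\dagger\|,\qquad 1\le\sqrt{d_1},\qquad \frac1{\sigma_{\min}}\le\frac{\sqrt{d_1}\,\|K\|}{\sigma_{\min}^2}.$$

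Their proofs discard second-order terms, and some such term is necessary for finite perturbations. Take the scalars $K=B=1$, $\lambda=0.01$, $\delta K=-0.9$ and $\delta B=0$. Then $S=100/101$ and $\widetilde S=5$. The relative change is $4.05$, whereas the right-hand sides in their two theorems are at most $1.8$.

## 5. Conclusion

The approximation guarantee of SimIE follows from one conserved quantity and two elementary inequalities. No formula for either editor is needed. The same inequalities, applied with $K^\top$ in place of $K$, control the residual when the edits conflict.

## A. Additional discussions

### A.1. Related work

**Lifelong model editing.** SimIE, the ideal editor, the two assumptions and the statement of Theorem 3.4 are due to Guo et al. (2025). Wang et al. (2026) build an RLS editor on the Woodbury identity and bound its deviation from the initial weights. Liu et al. (2026) derive a sequential update that reproduces a regularized batch solution exactly. Both start from a closed form for a regularized objective, whereas Theorem 3.4 measures the distance to the exact minimum-norm editor.

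**Recursive least squares.** Under Assumption 3.3, SimIE is RLS on noise-free data. The conservation of $E_tP_t$ is standard in that setting (Goodwin & Sin, 1984). It appears as Equations (13)–(14) of Goel et al. (2020) and as Equation (16) of Lai et al. (2021), whose matrix $P$ is the inverse of ours. Goel et al. also show that the iterates stay in a subspace determined by the data. Both papers obtain convergence to the true parameter under persistent excitation, which requires the regressors to span the whole space.

**Regularization and perturbation theory.** The factors $\lambda/(\sigma^2+\lambda)$ describe the familiar bias of Tikhonov regularization (Hansen, 1998). That a minimum-norm solution lies in the span of the data is textbook linear algebra. Pairing an equation with its unknown, as in (7), is the coercivity estimate associated with Lax & Milgram (1954). The conditioning of Tikhonov solutions is studied by Malyshev (2003) and Chu et al. (2011). The exact difference formula in Appendix B.2 is a regularized analogue of the decomposition of Wedin (1973). We claim none of these tools. The contribution is the short proof obtained by combining them.

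### A.2. Limitations

As in the original theory, the results concern one linear layer in exact arithmetic. They control the weights, and do not by themselves control the predictions of the whole network. The remainder $\rho$ in Theorem 4.2 is not optimized and can be pessimistic for small $\lambda$.

## B. Proofs of theorems in Section 4

### B.1. Proof of Theorem 4.1

**Lemma B.1.** *The output $S$ of a run that realizes $(K,B)$ satisfies $S(KK^\top+\lambda I)=BK^\top$.*

*Proof.* Let $S_t:=W_t-W_0$. By (1) and (4),
$$S_tP_t=S_{t-1}P_{t-1}+(S_{t-1}+\Delta W_t)k_tk_t^\top=S_{t-1}P_{t-1}+b_tk_t^\top.$$
Sum over $t$, noting that the initial shift is zero. $\square$

*Proof of Theorem 4.1.* The matrix $S^0K$ is the orthogonal projection of $B$ onto the subspace $\{XK:X\in\mathbb R^{d_2\times d_1}\}$. Hence $BK^\top=S^0KK^\top$, and Lemma B.1 becomes (5) for $E=S^0-S_T^\lambda$. Projecting the rows of $S^0$ onto the key span does not change $S^0K$, so the rest of the proof of Theorem 3.4 applies. This gives the first claim.

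Now multiply (5) on the right by $K$:
$$\lambda S^0K=\lambda(EK)+(EK)K^\top K.$$
This is (5) for the triple $(S^0K,EK,K^\top)$. The rows of $EK$ lie in the column space of $K^\top$, which has the same nonzero singular values as $K$. The steps (6) and (7) therefore give
$$(\lambda+\sigma_{\min}^2)\|EK\|\le\lambda\|S^0K\|\le(\lambda+\sigma_{\max}^2)\|EK\|,$$
where the left inequality is trivial if $EK=0$. Square, and substitute the Pythagorean identities
$$\|S^0K\|^2=\|B\|^2-R_{\min},\qquad\|EK\|^2=\|S_T^\lambda K-B\|^2-R_{\min}.\qquad\square$$

### B.2. Proof of Theorem 4.2

*Proof.* Write $\widetilde K=K+\delta K$, $\widetilde P=\widetilde K\widetilde K^\top+\lambda I$ and $\widetilde J_\lambda=\widetilde K^\top\widetilde P^{-1}$. Lemma B.1 gives $\lambda S=-RK^\top$ and $\widetilde S\widetilde P=(B+\delta B)\widetilde K^\top$. Therefore
$$(\widetilde S-S)\widetilde P=(B+\delta B-S\widetilde K)\widetilde K^\top+RK^\top=(\delta B-S\,\delta K)\widetilde K^\top-R\,\delta K^\top.$$
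Since $\|\widetilde P^{-1}\|_2\le1/\lambda$, it follows that
$$\|\widetilde S-S\|\le\|\widetilde J_\lambda\|_2\big(\|\delta B\|+\|S\|\,\|\delta K\|\big)+\frac{\|R\|\,\|\delta K\|}{\lambda}.\tag{8}$$

The norm $\|J_\lambda\|_2$ is the maximum of $h(s)=s/(s^2+\lambda)$ over the singular values of $K$, and likewise for $\widetilde J_\lambda$ and $\widetilde K$. We have $|h'(s)|=|\lambda-s^2|/(s^2+\lambda)^2\le1/\lambda$. Weyl's inequality states that the $i$-th largest singular values of $K$ and $K+\delta K$ differ by at most $\|\delta K\|_2$ (Golub & Van Loan, 2013, Section 8.6). Hence
$$\|\widetilde J_\lambda\|_2\le\|J_\lambda\|_2+\|\delta K\|/\lambda.$$
Inserting this into (8) and dividing by $\|S\|$ proves the bound.

Under Assumption 3.2 the kernel of $K$ is trivial, so $\lambda\|S\|=\|RK^\top\|\ge\sigma_{\min}\|R\|$. This proves the last claim. $\square$
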